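\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amsfonts,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\title{\LARGE \bf
A Geometric Sequence Approach to the Moving Target Identification Theorem
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the identification theorem on which Weerakkody and Sinopoli base their moving target defense. The theorem concerns a deterministic linear plant with $n$ states, held in one mode, and an adversary who biases a scalar sensor with a nonzero free response of another mode. Some such attack escapes identification forever exactly when a null space inequality holds for the Jordan chains at a common eigenvalue. Otherwise, every such attack is identified by time $2n-1$. The original proof computes the null space of a confluent Vandermonde matrix built from both spectra. We show that the inequality at $\lambda$ says only that both modes can output $1,\lambda,\lambda^2,\dots$. The theorem then follows from the Cayley--Hamilton theorem and the existence of an eigenvector, with no observability, invertibility or diagonalizability assumption. When all such attacks are identified and the sensor's output row is nonzero in both modes, we also obtain the exact worst case identification time.
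\end{abstract}

\section{Introduction}
A cyber-physical system can discard corrupted measurements only if it can tell which sensors produced them. Against an adversary who knows the plant, this requires substantial redundancy in sensing \cite{pasqualetti,fawzi}. Weerakkody and Sinopoli \cite{ws} therefore proposed a moving target defense, in which the plant switches secretly among several modes and the adversary must guess the active one.

Their design rests on a theorem which determines when a wrong guess can go unnoticed \cite[Theorem 12]{ws}. The proof, in the appendix of \cite{ws}, expands the powers of every Jordan block and collects the resulting sequences in a confluent Vandermonde matrix. It then finds the null space of that matrix by removing repeated columns and counting zeros of a polynomial with multiplicity. Griffioen et al. \cite[Theorem 2]{gws} restate the result and refer elsewhere for its proof.

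Previous work on switched systems has considered the related problem of distinguishing two modes. For instance, Vidal et al. \cite{vidal} give a rank test on a joint observability matrix, for which $2n$ samples suffice by the Cayley--Hamilton theorem (see \cite[Theorem 13 and Remark 15]{fiore}). Also, Lou \cite{lou} obtains an eigenvalue test for continuous time systems with inputs by reducing to a single exponential input. These tests fail as soon as a nonzero state has zero output. They therefore do not directly decide the present question, where one sensor may see only part of the state.

Our tools are classical. We represent a mode by its shift invariant space of outputs, following Willems \cite{willems}. Intersections of such spaces, and their relation to common polynomial factors, are treated by Fazzi and Markovsky \cite{fazzi}. Taking an eigenvector in an invariant subspace is the idea behind the Hautus test \cite{hautus}. Our contribution is to notice that the condition of \cite{ws} is decided by one column of each of its two matrices, so that a single eigenvector of the shift can replace the Vandermonde analysis. In this paper, for a scalar sensor and a deterministic plant held in one mode,
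\begin{itemize}
\item We show that the null space inequality of \cite{ws} holds exactly when its two matrices are both nonzero.
\item We prove \cite[Theorem 12]{ws} in full, including its time bound, without using any result of \cite{ws}.
\item We find the worst case identification time when the inequality holds at no eigenvalue and both output rows are nonzero.
\end{itemize}

Section \ref{setup} gives the model and states the theorem, and section \ref{approach} contains the whole proof. Next, section \ref{design} draws consequences for design, and section \ref{example} works through two examples. Section \ref{conclusion} closes with a summary. \\
\textit{Notation:} A sequence $\{a_k\}$ is indexed by $k\ge 0$, and $\lambda^0=1$ for every $\lambda\in\mathbb{C}$, including $0$. We write $\mathrm{Im}(M)$ for the column space of $M$ and $\mathrm{null}(M)$ for the dimension of its null space. The $i$th standard basis vector is $e_i$.

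\section{Problem Setup and Previous Results} \label{setup}
Fix a scalar sensor $s$ and two modes $j\in\{1,2\}$. Mode $j$ has state matrix $A_j\in\mathbb{R}^{n\times n}$ and output row $c_j\in\mathbb{R}^{1\times n}$ at this sensor. These are $A(j)$ and $C^s(j)$ in \cite{ws}. The plant runs in mode 1, so that
\begin{equation}
x_{k+1}=A_1x_k,\qquad y_k=c_1x_k+d_k,
\end{equation}
where $d=\{d_k\}$ is the adversary's bias. The defender knows the mode and the readings, but not $x_0$.

\begin{definition}[{\cite{ws}}]
An attack is unambiguously identifiable at time $t$, or briefly \emph{identified at time $t$}, if no $x_0^*\in\mathbb{R}^n$ gives $y_k=c_1A_1^kx_0^*$ for all $0\le k\le t$.
\end{definition}

The free responses of mode $j$ form the vector space
\begin{equation}
\mathcal{B}_j=\big\{\{c_jA_j^kx\} : x\in\mathbb{C}^n\big\}.
\end{equation}
Since $A_j$ and $c_j$ are real, the real part of the response from $x$ is the response from $\mathrm{Re}\,x$. Thus $\mathcal{B}_j$ is closed under taking real parts, and its real members come from real states. Subtracting the true response from $y$, we see that $d$ is not identified at time $t$ exactly when it agrees with a member of $\mathcal{B}_1$ for $0\le k\le t$.

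The adversary believes that mode 2 is active, and imitates one of its responses.

\begin{definition}
A \emph{guessed attack} is a nonzero real sequence in $\mathcal{B}_2$.
\end{definition}

In \cite{ws}, these are the nonzero attacks whose initial segments lie in the images of the observability matrices of $(A_2,c_2)$. The two descriptions agree, since by the Cayley--Hamilton theorem a member of $\mathcal{B}_2$ is determined by its first $n$ terms.

\subsection{The Identification Theorem}
Let $\Lambda^j$ be the set of eigenvalues of $A_j$, and let $\chi_j(z)=\det(zI-A_j)$. For each $\lambda\in\Lambda^j$, fix any basis of the generalized eigenspace made of Jordan chains. A chain $v_1,\dots,v_\ell$ satisfies
\begin{equation}
A_jv_1=\lambda v_1,\quad A_jv_p=\lambda v_p+v_{p-1}\quad(1<p\le \ell). \label{eq:chain}
\end{equation}
Let $r(\lambda)$ be the greatest length of a chain at $\lambda$ in either mode. To each chain associate the $r(\lambda)\times\ell$ upper triangular Toeplitz block whose $p$th column is
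\begin{equation}
\begin{bmatrix} c_jv_p & c_jv_{p-1} & \cdots & c_jv_1 & 0 & \cdots & 0\end{bmatrix}^T. \label{eq:column}
\end{equation}
Placing the blocks of all chains of $A_j$ at $\lambda$ side by side gives the matrix $\mathcal{V}^{\lambda,j}$.

\begin{theorem}[{\cite[Theorem 12]{ws}}] \label{main}
There is a guessed attack which is identified at no time if and only if some $\lambda\in\Lambda^1\cap\Lambda^2$ satisfies
\begin{equation}
\mathrm{null}\begin{pmatrix}\mathcal{V}^{\lambda,1} & \mathcal{V}^{\lambda,2}\end{pmatrix}
>\mathrm{null}(\mathcal{V}^{\lambda,1})+\mathrm{null}(\mathcal{V}^{\lambda,2}). \label{eq:null}
\end{equation}
If there is no such $\lambda$, every guessed attack is identified by time $2n-1$.
\end{theorem}

\section{Geometric Sequence Approach for Identification} \label{approach}
We first determine which geometric sequences a single mode can output.

\begin{theorem} \label{geometric}
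Let $\lambda\in\mathbb{C}$. Then $\{\lambda^k\}\in\mathcal{B}_j$ if and only if $\lambda\in\Lambda^j$ and $\mathcal{V}^{\lambda,j}\neq0$. In that case $e_1\in\mathrm{Im}(\mathcal{V}^{\lambda,j})$.
\end{theorem}
\begin{proof}
Suppose $c_jA_j^kx=\lambda^k$ for all $k$. Write $\chi_j(z)=(z-\lambda)^mq(z)$ with $m\ge0$ and $q(\lambda)\neq0$, and let $w=q(A_j)x$. Then
\begin{equation*}
c_jw=q(\lambda)\neq0,\qquad (A_j-\lambda I)^mw=\chi_j(A_j)x=0.
\end{equation*}
Hence $\lambda\in\Lambda^j$, and $w$ is a linear combination of the chain vectors at $\lambda$. So $c_j$ is nonzero on one of them, and $\mathcal{V}^{\lambda,j}\neq0$.

Conversely, suppose $\mathcal{V}^{\lambda,j}\neq0$. Choose a chain at $\lambda$ on which $c_j$ is not identically zero, and let $v_p$ be its first vector with $\gamma=c_jv_p\neq0$. The column \eqref{eq:column} is then $\gamma e_1$. By \eqref{eq:chain} and induction on $k$, the vector $A_j^kv_p-\lambda^kv_p$ lies in the span of $v_1,\dots,v_{p-1}$, on which $c_j$ vanishes. Thus $c_jA_j^k(v_p/\gamma)=\lambda^k$ for all $k$.
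\end{proof}

We can now compare the two modes.

\smallskip
\noindent\hspace{2em}\textit{Proof of Theorem \ref{main}:}
By rank--nullity, \eqref{eq:null} says that the images of $\mathcal{V}^{\lambda,1}$ and $\mathcal{V}^{\lambda,2}$ share a nonzero vector. This requires both matrices to be nonzero, and if they are, both images contain $e_1$ by Theorem \ref{geometric}. The same theorem therefore gives
\begin{equation}
\lambda\in\Lambda^1\cap\Lambda^2\text{ and \eqref{eq:null} holds}
\iff \{\lambda^k\}\in\mathcal{B}_1\cap\mathcal{B}_2. \label{eq:key}
\end{equation}

If such a $\lambda$ exists, then $d=\{\mathrm{Re}(\lambda^k)\}$ lies in $\mathcal{B}_1\cap\mathcal{B}_2$ and has $d_0=1$. It is a guessed attack which is never identified.

Now suppose that some guessed attack $d$ is not identified at time $2n-1$. We show that such a $\lambda$ exists, which proves both necessity and the time bound. Let $\sigma\{a_k\}=\{a_{k+1}\}$ be the shift. For every polynomial $f$,
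\begin{equation*}
f(\sigma)\{c_jA_j^kx\}=\{c_jA_j^kf(A_j)x\},
\end{equation*}
so $\mathcal{B}_j$ is invariant under $\sigma$ and annihilated by $\chi_j(\sigma)$. Some $g\in\mathcal{B}_1$ has the same first $2n$ terms as $d$. The equation $\chi_1(\sigma)\chi_2(\sigma)(d-g)=0$ is a monic recurrence of order $2n$ with zero initial values, so $d=g$.

Thus $\mathcal{B}_1\cap\mathcal{B}_2$ is a nonzero, finite dimensional complex space invariant under $\sigma$, and it contains an eigenvector $h$ of $\sigma$. The relation $h_{k+1}=\lambda h_k$ gives $h=h_0\{\lambda^k\}$ with $h_0\neq0$, and \eqref{eq:key} completes the proof. \hfill$\blacksquare$

\begin{remark}
A zero eigenvalue needs no separate treatment, its geometric sequence being $1,0,0,\dots$. Unobservable states need none either, since they contribute the zero sequence to $\mathcal{B}_j$. An argument through the Hautus test in state space would first remove those states, and would then have to relate the reduced systems to the original Jordan chains.
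\end{remark}

\section{Consequences for System Design} \label{design}
Call $\lambda\in\Lambda^j$ \emph{visible} in mode $j$ if $c_j$ is not identically zero on its generalized eigenspace, that is, if $\mathcal{V}^{\lambda,j}\neq0$. The proof shows that all guessed attacks are identified exactly when no eigenvalue is visible in both modes. The disjoint spectra recommended in \cite{ws} guarantee this. However, a shared eigenvalue is harmless at sensor $s$ if it is invisible there in one of the two modes.

The same viewpoint tells the defender how long to hold a mode. Let $n_j=\dim\mathcal{B}_j$, which is the rank of the observability matrix of $(A_j,c_j)$, and let $\nu=n_1+n_2$.

\begin{corollary} \label{time}
Suppose $c_1\neq0$, $c_2\neq0$, and no eigenvalue is visible in both modes. Then every guessed attack is identified by time $\nu-1$. Moreover, some guessed attack has a nonzero term among $d_0,\dots,d_{\nu-2}$ and is not identified at time $\nu-2$.
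\end{corollary}
\begin{proof}
In a $\sigma$-invariant space of dimension $\mu$, a sequence whose first $\mu$ terms vanish is zero. This follows from the Cayley--Hamilton theorem for the restriction of $\sigma$. By the proof of Theorem \ref{main}, $\mathcal{B}_1\cap\mathcal{B}_2=\{0\}$, so $\mathcal{B}_1+\mathcal{B}_2$ is such a space with $\mu=\nu$. A guessed attack sharing its first $\nu$ terms with some $g\in\mathcal{B}_1$ would therefore equal $g$, which is impossible.

Next, the real pairs $(g,d)\in\mathcal{B}_1\times\mathcal{B}_2$ form a real space of dimension $\nu$. Hence the $\nu-1$ equations $g_k=d_k$, $0\le k\le\nu-2$, have a solution $(g,d)\neq(0,0)$. Since both output rows are nonzero, $n_1,n_2\le\nu-1$. If the $\nu-1$ common terms all vanished, both $g$ and $d$ would thus be zero. So $d$ is the required attack.
\end{proof}

In particular, the bound $2n-1$ is attained whenever both pairs $(A_j,c_j)$ are observable and their spectra are disjoint.

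\section{Numerical Example} \label{example}
We first take
\begin{equation*}
A_1=\begin{bmatrix}2&1\\0&2\end{bmatrix},\qquad A_2=\begin{bmatrix}2&0\\0&3\end{bmatrix},
\end{equation*}
with $c_1=[0~~1]$ and $c_2=[a~~1]$, where $a\in\mathbb{R}$. The only common eigenvalue is $2$, and the standard basis gives
\begin{equation*}
\mathcal{V}^{2,1}=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad \mathcal{V}^{2,2}=\begin{bmatrix}a\\0\end{bmatrix}.
\end{equation*}
If $a\neq0$, the guessed attack $\{2^k\}$ is never identified. Here $c_1$ vanishes on every eigenvector of $A_1$, so visibility cannot be tested on eigenvectors alone. If $a=0$, the guessed attacks are the nonzero real multiples of $\{3^k\}$, and each is identified at time $1$. The joint observability matrix is rank deficient in both cases, so the full rank test does not separate them.

Next, keep $A_1$ and take $c_1=[1~~0]$, $A_2=\mathrm{diag}(0,1)$ and $c_2=[1~~1]$. The state $[-1~~4]^T$ of mode 2 generates the attack $3,4,4,4,\dots$. The only response of mode 1 that begins with $3,4$ comes from $[3~~{-2}]^T$ and is $3,4,4,0,\dots$. The attack is therefore first identified at time $3=2n-1$, the worst case in Corollary \ref{time}.

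\section{Conclusion} \label{conclusion}
We proved the deterministic identification theorem of Weerakkody and Sinopoli from two observations. Two modes which share a nonzero scalar response share a geometric one, and the null space inequality at $\lambda$ tests precisely whether they share $\{\lambda^k\}$. The argument also reduces that inequality to a check that two matrices are nonzero, and shows that the bound $2n-1$ cannot be lowered in general. The stochastic results of \cite{ws} involve further estimates and were not considered here.

\end{document}
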